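# When Does a Given Arm Admit an Optimal Index under Switching Costs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Banks and Sundaram showed that no index is optimal in all discounted Bandit problems with switching costs. We ask whether one can tell, for a given finite-state arm with positive switching costs and rational data, if some index is exactly optimal for every finite number of copies of that arm. The answer depends on where play may begin. If the index must be optimal from all states and whichever arm is in use, the question is decidable. For an arm with $K$ states it reduces to finitely many tests, each involving at most $K+2$ arms and a terminal reward. If instead all copies start in one given state, the question is undecidable. This holds for every fixed rational discount factor in $(0,1)$ and every fixed positive rational switching cost, even for arms with martingale rewards and a bounded number of states. There is, for instance, an arm of which $n\ge2$ copies, so started, admit an optimal index if and only if $n$ is prime.

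Keywords: bandit problems, switching costs, index strategies, identical arms, undecidability.

## 1 Introduction

When moving between arms is free, there is never a need to ask whether a geometrically discounted Bandit problem with independent arms can be solved by an index. Gittins and Jones (1974) proved that it always can. When moving is costly, Banks and Sundaram (1994) proved that no index is optimal on the domain of all Bandit problems, even if every switch costs the same amount.

An application, however, does not involve all Bandit problems. A model of job choice, for example, specifies one kind of job, or a few, and lets the worker choose among some number of them. The Banks–Sundaram theorem does not say whether an optimal index exists for those particular arms. This paper asks whether that can be determined. Given a finite-state arm, can one decide whether some index is optimal however many copies of the arm are present?

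The question has two natural readings, and they have opposite answers.

Under the first, the index must be optimal whatever the states of the arms and whichever arm is in use. This is the requirement Banks and Sundaram use in their proof. They need only two-armed problems, but for a given arm these are not enough. With just three states, the smallest problem on which an index fails can be arbitrarily large. Nevertheless, Theorem 1 gives a finite necessary and sufficient test. With rational data, it decides whether an optimal index exists and finds one if so.

Under the second, the arms are *ex ante* identical, and the index need only be optimal from their common initial state. Here no test exists. For any polynomial $f$ with integer coefficients, Theorem 2 constructs an arm of which $n\ge3$ copies admit an optimal index exactly when $f$ is non-negative on the non-negative integer vectors with sum $n-2$. The discount factor in $(0,1)$ and a constant positive switching cost may be fixed in advance. The rewards form a martingale, as they do for the arms in Banks and Sundaram's proof. Undecidability then follows from the negative solution of Hilbert's tenth problem.

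The closest earlier result is that of Bergemann and Välimäki (2001), who show that an index remains optimal under switching costs when there are infinitely many *ex ante* identical arms. Theorem 2 shows how different the finite case is: the set of $n$ for which an optimal index exists can be the set of primes. Other work proposes particular indices and studies their performance.[1] The polynomial-time tests of "indexability" for restless arms (Gast, Gaujal and Khun, 2023) determine whether Whittle's index is well defined, not whether it is optimal. Hardness results such as that of Papadimitriou and Tsitsiklis (1999) for restless Bandits concern the solution of one given problem. We know of no earlier result on the decidability of either of our questions.[2]

The idea behind Theorem 1 is that a second idle arm in a given state can be resolved in advance. Under an index strategy it is equivalent to a lottery between an unlimited supply of such arms and a single arm of lower index. Repeating this step expresses the gain from any deviation in a large problem as an average of gains in small ones.

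When all arms start alike, those small problems may never arise, and the argument fails. For Theorem 2 we build an arm for which every decision but one is forced. The remaining decision turns on whether a certain arm, the *probe*, will be in use at a much later date. Along the way the probe meets groups of other arms. Its initial status is remembered only if specified groups have exactly one member and the others are empty. The probability of this event is a falling factorial in the numbers of arms, times an exponential factor. Mixing probes therefore produces any polynomial.

Section 2 describes the model and the two notions of optimality. Section 3 proves the finite test. Section 4 proves that there is no test for *ex ante* identical arms.

[1] See Asawa and Teneketzis (1996), Niño-Mora (2008), and the survey by Jun (2004). Li and Liu (2022) obtain a constant-factor guarantee for an index in an undiscounted cost-minimization version with a constant switching cost.

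[2] Two ideas come from computer science. Encoding Diophantine equations in probabilities, with negative coefficients handled through complementary events, is used for probabilistic automata by Bell, Halava and Hirvensalo (2013) and Bell (2019). Asking whether a property holds for every number of identical components is the subject of parameterized verification, which has both undecidability theorems (Apt and Kozen, 1986) and reductions to small systems (Emerson and Namjoshi, 1995). See also Colcombet, Fijalkow and Ohlmann (2021). These results do not apply directly here, since our arms interact only through the choices of an optimizing decision-maker.

## 2 Bandit Problems with a Given Arm

### 2.1 The Framework

An *arm* is a tuple $F=(X,r,Q,c)$, where:

1. $X$ is a finite set of $K$ states;
2. $r:X\to\mathbb R$ gives the reward from one period of use;
3. $Q$ is a transition matrix on $X$; and
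4. $c(x)>0$ is the cost of switching to the arm when it is in state $x$.

A finite list of different arms, each with its own switching cost, is covered by taking the disjoint union of their state spaces.[3] We call $F$ a *learning arm* if $Qr=r$, so that its rewards form a martingale.

A decision-maker has finitely many independent copies of $F$ and plays one in each period. That copy pays its reward and moves according to $Q$, while the others do not move. The switching cost is paid whenever the copy played was not played in the preceding period. Payoffs are discounted by $\rho\in(0,1)$.

A *position* is a pair $(C;y)$. Here $C$ is the multiset of states of the idle arms, and $y$ is the state of the arm in use, with $y=\emptyset$ if there is none. Multisets are written additively, with $C+\emptyset=C$. The value $V(C;y)$ is the largest of the payoff from staying, available if $y\neq\emptyset$,

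$$r(y)+\rho\sum_{y'}Q(y,y')\,V(C;y'),\tag{2.1}$$

and the payoffs from switching to some $x\in C$,

$$r(x)-c(x)+\rho\sum_{x'}Q(x,x')\,V(C-x+y;x').\tag{2.2}$$

An arm attaining the maximum is *optimal* at that position.

We use two standard facts of dynamic programming. First, a strategy is optimal if and only if, with probability one, it plays only optimal arms. Second, a bounded function that is at least as large as (2.1) and (2.2), when it is substituted for $V$, is an upper bound on $V$.

[3] Banks and Sundaram (1994) show that arm-specific costs of switching away can be absorbed into the rewards and the costs of switching to an arm. We therefore omit them.

### 2.2 Two Notions of an Optimal Index

Following Banks and Sundaram, we let the index of an arm depend on its characteristics, its state, and whether it is in use. Since $F$ is fixed, an *index* is a function $\lambda:X\times\{0,1\}\to\mathbb R$, whose second argument is $1$ for the arm in use and $0$ for an idle arm. The index is *optimal from a position* if every strategy that always plays an arm of highest index is optimal from that position.[4]

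**Definition:** *An index is* everywhere optimal *for $F$ if it is optimal from every position, with any finite number of arms. Given an initial state $o\in X$, it is* optimal for $n$ copies *of $(F,o)$ if it is optimal from the position $(n\cdot o;\emptyset)$.*

For a fixed number of arms and rational data, either kind of optimality can be checked by solving a finite dynamic program. Moreover, there are only finitely many ways to rank $X\times\{0,1\}$. The difficulty is that the number of arms is unbounded, and the following example shows that large numbers matter.

> **Example 1:** Let $X=\{x_0,x_1,x_2\}$ and $c\equiv1$. States $x_0$ and $x_2$ are absorbing and pay $0$ and $-2$. State $x_1$ pays $1+\zeta$, where $0<\zeta<\rho$, and leads to $x_2$. Leaving an arm in state $x_0$, using $N$ arms in state $x_1$ once each, and then returning is worth
> $$v_N=\zeta\,\frac{1-\rho^N}{1-\rho}-\rho^N .$$
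> This is increasing in $N$, negative for $N=1$, and positive for large $N$.
>
> Consider the ranking $(x_1,1)\succ(x_0,1)\succ(x_1,0)\succ(x_0,0)\succ(x_2,1)\succ(x_2,0)$. Substitution in (2.1) and (2.2) shows that the only deviation which can be profitable is to leave $x_0$ for one of $N$ idle arms in state $x_1$. It gains $v_N$. The ranking is therefore optimal from every position with at most $n$ arms whenever $v_{n-1}\le0$. For any given $n$, this holds if $\zeta$ is small.
>
> Yet no index is everywhere optimal. At $(N\cdot x_1;x_0)$, staying is uniquely optimal when $N=1$, and is not optimal when $v_N>0$.

[4] It would not do to ask only that some way of breaking ties be optimal, since a constant index would then qualify.

## 3 A Finite Test for Everywhere Optimality

Call an index *strict* if it is one-to-one and $\lambda(x,1)>\lambda(x,0)$ for all $x$. It suffices to consider strict indices. Indeed, at the position $(x;x)$, staying and switching have the same consequences except for the cost $c(x)>0$. An everywhere optimal index must therefore have $\lambda(x,1)>\lambda(x,0)$, and breaking its remaining ties preserves optimality.

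Fix a strict index $\lambda$, and let $W(C;y)$ be the worth of the strategy it induces. This worth is also defined when some states have infinite multiplicity in $C$. We write $C+\infty z$ for $C$ with an unlimited supply of state $z$ added.

A *test* is a triple $(C,y,\alpha)$. The multiset $C$ lists idle *bystanders*, and $y$ is the state of the arm in use, possibly $\emptyset$. The *deviation* $\alpha$ is either "stay" (if $y\ne\emptyset$) or the state of one further idle arm to which the decision-maker switches. The loss from deviating for one period and then following $\lambda$ is

$$\Gamma(C,y,\text{stay})=W(C;y)-r(y)-\rho\sum_{x}Q(y,x)\,W(C;x),\tag{3.1}$$

or, for $\alpha\in X$,

$$\Gamma(C,y,\alpha)=W(C+\alpha;y)-r(\alpha)+c(\alpha)-\rho\sum_{x}Q(\alpha,x)\,W(C+y;x).\tag{3.2}$$

The test is *elementary* if every state occurs at most once in $C$, except that one state may be in unlimited supply. There are at most $(K+1)^3\,2^K$ elementary tests.

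**Theorem 1** *Let $F$ be a finite-state arm with positive switching costs, and let $\rho\in(0,1)$. A strict index is everywhere optimal for $F$ if and only if $\Gamma\ge0$ in every elementary test. Consequently there is an algorithm which, given $F$ and $\rho$ with rational data, decides whether an everywhere optimal index exists and produces one if it does.*

The proof rests on one identity. Run a single arm $(X_t)$ from $X_0=z$, and let $\tau_z$ be the first $t\ge1$ with $\lambda(X_t,1)<\lambda(z,0)$, or $\infty$ if there is none. Put

$$\phi_z=-c(z)+\mathbb E\sum_{t<\tau_z}\rho^t r(X_t),\qquad \mu_z(x)=\mathbb E\big[\rho^{\tau_z};\ \tau_z<\infty,\ X_{\tau_z}=x\big],\qquad \beta_z=\sum_x\mu_z(x).$$

Then $\beta_z\le\rho<1$. By strictness, $\mu_z(x)>0$ implies $\lambda(x,0)<\lambda(z,0)$.

**Claim 1** *If $z$ occurs in $C$, then*

$$W(C+z;y)=(1-\beta_z)\,W(C+\infty z;y)+\sum_x\mu_z(x)\,W(C+x;y).\tag{3.3}$$

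**Proof:** Each position with positive weight in (3.3) consists of the arms of $(C;y)$, which we call original, and extra idle arms of index at most $\lambda(z,0)$. Give the original arms the same sample paths in all these positions.

Let $T\le\infty$ be the first period in which $\lambda(z,0)$ is the highest index present. An original idle arm in state $z$ is available until $T$, so no extra arm is played before $T$. Hence $T$, and the payoffs before $T$, are the same in all the positions. The weights on the right of (3.3) sum to one, so it remains to compare the continuations on $\{T<\infty\}$.

Let $D$ be the multiset of states of all original arms at $T$. It contains $z$, and by strictness no state in $D$ has a higher idle index. There are three cases.

- With an extra arm in state $x$, where $\mu_z(x)>0$, the strategy now switches to an arm in state $z$. The continuation is worth $W(D+x;\emptyset)$.
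- With one extra arm in state $z$, we may suppose that this is the arm chosen. An original arm in state $z$ is waiting, so the extra arm is kept for exactly $\tau_z$ periods. The continuation is worth $\phi_z+\sum_x\mu_z(x)W(D+x;\emptyset)$.
- With an unlimited supply, such spells follow one another forever. The continuation is worth $\phi_z/(1-\beta_z)$.

These three expressions satisfy (3.3). ◇

**Proof of Theorem 1:** Suppose $\lambda$ is everywhere optimal. Then $W=V$ at all finite positions, so $\Gamma\ge0$ whenever $C$ is finite. A supply of $N$ arms in state $z$ and an unlimited supply give the same play for $N$ periods. Letting $N\to\infty$ gives $\Gamma\ge0$ in the remaining elementary tests.

Conversely, suppose $\Gamma\ge0$ in all elementary tests. Every term $W$ in (3.1) and (3.2) includes all the bystanders among its idle arms, and the weights in (3.3) sum to one. Therefore, whenever $z$ occurs in $C$,

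$$\Gamma(C+z,y,\alpha)=(1-\beta_z)\,\Gamma(C+\infty z,y,\alpha)+\sum_x\mu_z(x)\,\Gamma(C+x,y,\alpha).\tag{3.4}$$

Rank the states $1,\dots,K$ in increasing order of $\lambda(\cdot,0)$. Define the *size* of a multiset as the sum of rank times multiplicity over its states of finite multiplicity. We prove $\Gamma\ge0$ in all tests by induction on the size of the multiset of bystanders.

If some state $z$ has finite multiplicity at least two, (3.4) expresses $\Gamma$ as an average over tests of smaller size. Otherwise all multiplicities are $0$, $1$ or $\infty$. Among the unlimited supplies, only the one with the highest index is ever drawn upon. Deleting the others leaves $\Gamma$ unchanged and makes the test elementary. This completes the induction.

Thus, at finite positions, $W$ is at least as large as (2.1) and (2.2) with $W$ in place of $V$. Hence $W\ge V$, and $\lambda$ is everywhere optimal.

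Finally, the proof of Claim 1 shows that an unlimited supply of $z$ acts as a terminal reward $\phi_z/(1-\beta_z)$, taken as soon as $\lambda(z,0)$ is the highest index present.[5] An elementary test has at most $K+2$ other arms. With rational data, its $\Gamma$ is computed exactly by solving finite linear systems. It remains only to try each of the at most $(2K)!$ strict rankings. ◇

[5] The stationarity of an unlimited supply of identical arms is familiar from Banks and Sundaram (1992) and Bergemann and Välimäki (2001).

## 4 The Non-Existence of a Test for Ex Ante Identical Arms

Let $\mathbb N=\{0,1,2,\dots\}$, and write $|\nu|=\nu_1+\dots+\nu_k$ for $\nu\in\mathbb N^k$.

**Theorem 2** *Fix $\rho\in(0,1)$ and $c>0$. Let $f$ be a polynomial with integer coefficients in $k\ge1$ variables, of degree at most $d\ge1$ in each. There are a finite-state learning arm $F$ with constant switching cost $c$, an initial state $o$, and an index $\lambda$ such that, for every $n\ge3$, the following are equivalent:*

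*(i) some index is optimal for $n$ copies of $(F,o)$;*

*(ii) $\lambda$ is optimal for $n$ copies of $(F,o)$;*

*(iii) $f(\nu)\ge0$ for every $\nu\in\mathbb N^k$ with $|\nu|=n-2$.*

*For $n\le2$, (ii) always holds. The number of states depends only on $k$ and $d$. If $\rho$ and $c$ are rational, the data of $F$ are rational and computable from $f$.*

Rewards and costs can be rescaled together, so we take $c=1$. We construct the arm, show that all decisions but one are forced, and then evaluate that decision.

### 4.1 The Arm

For $m\in\{0,\dots,d\}^k$, put

$$(\nu)_m=\prod_{j=1}^k\nu_j(\nu_j-1)\cdots(\nu_j-m_j+1).$$

These products form a basis for the polynomials of degree at most $d$ in each variable. We may therefore write $f(\nu)=\sum_m f_m\,(\nu)_m$ with rational $f_m$.

Let $L=kd$, and divide $\{1,\dots,L\}$ into consecutive blocks $B_1,\dots,B_k$ of length $d$. Let $S_m$ consist of the first $m_j$ elements of $B_j$, for each $j$.

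A *probe type* is a pair $p=(m,i)$ with $i\in\{-1,0,1\}$. Choose distinct rationals $\eta_p\in(0,0.1)$ such that $\eta_{(m,0)}$ is the midpoint of $\eta_{(m,-1)}$ and $\eta_{(m,1)}$ for every $m$.

We first define an auxiliary arm, the *skeleton*. It has state space $Z$, rewards $R$ and transition matrix $P$, and will be used with a small discount factor $\varepsilon\le1/3$. Put $A=10+10/(1-\rho)$. The numbers $\varepsilon,\theta,\pi_p,\pi'_p$ are chosen below. In the table, $1\le j\le k$, and the states $e_\ell,e'_\ell$ exist for $1\le\ell\le L$.

| State | Reward $R$ | Next state under $P$ |
|---|---|---|
| $o$ | $A+10$ | $a,b,u_1,\dots,u_k$, equally likely |
| $b$ | $A+1/(1-\varepsilon)$ | $h$ with probability $\theta$; otherwise $\dagger$ |
| $a$ | $A$ | $g$ with probability $1/2$; each $y_{p,0}$ with probability $\pi_p$; otherwise $\dagger$ |
| $h$ | $10.5$ | $\dagger$ |
| $g$ | $10$ | each $y_{p,0}$ with probability $\pi'_p$; otherwise $\dagger$ |
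| $u_j$ | $0.5+j/(10k)$ | the $e_\ell$ with $\ell\in B_j$, and $\dagger$, each with probability $1/(d+1)$ |
| $e_\ell$ | $-10\ell+0.6$ | $e'_\ell$ |
| $y_{p,\ell}$, for $p=(m,i)$ and $\ell\in\{0\}\cup S_m$ | $-10\ell+\eta_p$ | $y_{p,\ell'}$ for the least $\ell'>\ell$ in $S_m$; if there is none, $w$ when $i=0$ and $\dagger$ when $i\ne0$ |
| $e'_\ell$ | $-10\ell-0.6$ | $\dagger$ |
| $w$ | $-10(L+1)$ | $\dagger$ |
| $\dagger$ | $-10(L+2)$ | $\dagger$ |

Every transition other than $\dagger\to\dagger$ lowers $R$ by at least $1$. Define

$$\lambda(z,s)=R(z)+s,\qquad z\in Z,\ s\in\{0,1\}.\tag{4.1}$$

This function is one-to-one, and $\lambda(b,0)-\lambda(a,1)=\varepsilon/(1-\varepsilon)$. Every other pair of its values differs by at least some $\delta>0$ that does not depend on $\varepsilon$. The range $H=R(o)-R(\dagger)$ does not depend on $\varepsilon$ either. Choose a positive rational $\varepsilon<\min\{1/3,\rho\}$ so small that

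$$\frac{2\xi}{(1-\rho)^2}<\delta,\qquad\text{where }\ \xi=\frac{\varepsilon H}{1-\varepsilon}.\tag{4.2}$$

Next define signed weights

$$\omega_{(m,0)}=(-1)^{|m|+1}\varepsilon^{-3|m|}f_m,\qquad \omega_{(m,\pm1)}=-\tfrac12\,\omega_{(m,0)}.\tag{4.3}$$

Writing $\omega_p^+$ and $\omega_p^-$ for their positive and negative parts, set

$$\theta=\frac2{5-\varepsilon},\qquad \pi_p=\frac{\gamma\,\omega_p^+}{1-\theta},\qquad \pi'_p=\frac{2\gamma\,\omega_p^-}{\theta\varepsilon^2}.\tag{4.4}$$

Here $\gamma>0$ is a rational small enough that $\sum_p\pi_p\le1/2$ and $\sum_p\pi'_p\le1$. This completes the skeleton.

We now turn it into a learning arm $F$ for the given discount factor $\rho$. Let $q=\varepsilon/\rho$. The states of $F$ are those of $Z$, together with an absorbing state $z^*$ for each $z\in Z$. From $z$, the arm moves to $z^*$ with probability $1-q$, and to $z'\in Z$ with probability $qP(z,z')$. Define

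$$G(z)=\sum_{t\ge0}\varepsilon^tP^tR(z),\qquad G(z^*)=\frac{G(z)-q\,PG(z)}{1-q},\qquad r=(1-\rho)G.$$

Then $Qr=r$, so $F$ is a learning arm. Extend $\lambda$ by $\lambda(z^*,s)=A+20$, so that the index strategy never leaves an arm that has reached a starred state.

On $Z$ we have $G=R+\varepsilon PG$. Substitution gives

$$r(z)+\rho(1-q)G(z^*)=R(z),\tag{4.5}$$

$$(1-\varepsilon)G(z^*)-R(z)=\frac{q-\varepsilon}{1-q}\,(G-PG)(z).\tag{4.6}$$

Also $G-PG=\sum_t\varepsilon^tP^t(R-PR)\ge R-PR\ge0$. At the state $a$ this is at least $A-10=10/(1-\rho)$, while $(q-\varepsilon)/(1-q)\ge\varepsilon(1-\rho)/(1-\varepsilon)$. Therefore

$$G(z^*)\ge G(z),\qquad (1-\varepsilon)G(z^*)\ge R(z),\qquad (1-\varepsilon)G(a^*)\ge R(b)-1.\tag{4.7}$$

### 4.2 The Forced Decisions

Call a position *plain* if it contains no starred state. A plain position is *critical* if the arm in use is in state $a$, some idle arm is in state $b$, and no arm is in state $o$. An arm is *admissible* at a plain position if it has the highest index, or if the position is critical and it is the arm in use.

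**Claim 2** *At a plain position, every optimal arm is admissible.*

**Proof:** Consider first any position, plain or not. For an arm in state $x$, let $v=G(x)$ if it is in use and $v=G(x)-1$ if it is idle. Since rewards are a martingale, $v$ is the worth of playing that arm forever. Let $\bar v$ be the largest such number at the position, so that $V\ge\bar v$. Let $D<\infty$ be the supremum of $V-\bar v$ over all positions.

Suppose the arm is played and moves to $x'$. By (4.7), $G$ falls with probability at most $q$, and then by at most $H/(1-\varepsilon)$. Since $G$ is a martingale, its expected rise equals its expected fall. Hence

$$\rho\,\mathbb E\,(G(x')-G(x))^+\le\xi .$$

The new value of $\bar v$ is at most $\max\{G(x'),\bar v\}$. The payoff from playing the arm and continuing optimally is therefore at most

$$v+\rho\,(\bar v-G(x))^++\xi+\rho D\ \le\ \bar v-(1-\rho)(\bar v-v)+\xi+\rho D.$$

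It follows that $D\le\xi+\rho D$, so $\xi+\rho D\le\xi/(1-\rho)$. Since $V\ge\bar v$, an optimal arm must have $\bar v-v\le\xi/(1-\rho)^2$.

At a plain position, $v=\lambda(x,s)-1+\varepsilon PG(x)$, and the last term varies by at most $\xi$ over $Z$. By (4.2), the index of an optimal arm is less than $\delta$ below the highest index. Either it is the highest, or it is $\lambda(a,1)$ and the highest is $\lambda(b,0)$. In the second case the position is critical. ◇

The next proof uses the familiar device of charging each arm a fixed fee per period (see Weber, 1992).

**Claim 3** *Suppose an admissible arm in state $z$ is played at a plain position and moves to $z^*$. Then it is optimal to keep that arm forever, and the value of the new position is $G(z^*)$.*

**Proof:** Let $M=G(z^*)$ and $Z'=\{x\in Z: R(x)\le(1-\varepsilon)M+1\}$.

Every arm that is now idle has its state $x$ in $Z'$. If the arm played had the highest index, this follows from $R(x)\le R(z)+1$ and (4.7). Otherwise $z=a$ and $R(x)\le R(b)$, and (4.7) applies again.

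Every $P$-successor $x'$ of a state in $Z'$ satisfies $R(x')\le(1-\varepsilon)M$. This is because transitions lower $R$ by at least $1$, except at $\dagger$, and $R(\dagger)\le R(z)\le(1-\varepsilon)M$.

Define $\psi(x)=(R(x)-(1-\varepsilon)M)^+$ on $Z'$, and $\psi(x)=(G(x)-M)^+$ on the starred states. On all these states,

$$r(x)-(1-\rho)M+\rho\,Q\psi(x)\le\psi(x).\tag{4.8}$$

For starred $x$ this is immediate. For $x\in Z'$, we have $Q\psi(x)=(1-q)(G(x^*)-M)^+$. If $G(x^*)\ge M$, the left side of (4.8) equals $R(x)-(1-\varepsilon)M$ by (4.5). If $G(x^*)<M$, it equals $(1-\rho)(G(x)-M)$, which is negative by (4.7). This proves (4.8).

On positions made of these states, put

$$\Phi(C;y)=M+\psi(y)+\sum_{x\in C}(\psi(x)-1)^+.$$

Substitute $\Phi$ for $V$ in (2.1) and (2.2). By (4.8), staying yields at most $\Phi(C;y)$. Switching to $x$ yields at most

$$M+\psi(x)-1+(\psi(y)-1)^++\sum_{x''\in C-x}(\psi(x'')-1)^+\ \le\ \Phi(C;y).$$

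Thus $V\le\Phi$. At the position in the claim, $\psi(z^*)=0$ and $\psi\le1$ on the idle arms, so $\Phi=M$. Keeping the arm forever attains this bound. ◇

By Claim 3 and (4.5), playing an admissible arm in state $z$ and then continuing optimally pays

$$R(z)-\mathbf 1\{\text{the arm is idle}\}+\varepsilon\sum_{z'}P(z,z')\,V(C';z'),\tag{4.9}$$

where $C'$ lists the other arms. By Claim 2, $V$ at a plain position is the maximum of (4.9) over admissible arms.

At a non-critical plain position, all admissible arms have the same state and status, so they are all optimal. Moreover, state $a$ is entered only from $o$. Once no arm is in state $o$, no later position is critical.

Consequently, at any non-critical plain position without $o$, *the value $V$ is the worth of following $\lambda$ in the skeleton, with discount factor $\varepsilon$ and switching cost $1$*. The calculations below are made in the skeleton. They ignore idle arms in state $\dagger$, which are never played when some arm is in use.

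### 4.3 The Critical Decision

The advantage of being on an arm in state $y$, rather than on a spent arm, is

$$J(y\mid C)=V(C;y)-V(C+y;\dagger).$$

We use this only for plain positions without $o$, $a$ or $b$. Two cases follow at once from the index rule:

$$J(y\mid C)=0\quad\text{if } y=\dagger,\text{ or if } R(x)>R(y)+1\text{ for some }x\in C;\tag{4.10}$$

$$J(y\mid C)=1\quad\text{if } y\ne\dagger\text{ and } R(y)>R(x)\text{ for all }x\in C.\tag{4.11}$$

For $\nu\in\mathbb N^k$, let $C_\nu=\sum_j\nu_j\cdot u_j$, and put $J_p(\nu)=J(y_{p,0}\mid C_\nu)$.

**Claim 4** *For $\nu\neq0$,*

$$J_{(m,0)}(\nu)-\tfrac12J_{(m,1)}(\nu)-\tfrac12J_{(m,-1)}(\nu)=(-1)^{|m|+1}\,\varepsilon^{|\nu|+3|m|+1}\,\frac{(\nu)_m}{(d+1)^{|\nu|}}.\tag{4.12}$$

*For $\nu=0$, the left side is zero.*

**Proof:** Call the arm that starts in $y_{p,0}$ the probe. The quantity $J_p(\nu)$ compares two scenarios: the probe is initially in use, or it is initially idle. Fix the successors of all the arms in $C_\nu$, and let $N_\ell$ be the number of them that move to $e_\ell$. Play is then deterministic.

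The index rule proceeds in stages. Stage $0$ consists of the plays of $y_{p,0}$ and the $u_j$. For $\ell=1,\dots,L$, stage $\ell$ consists of the plays of $e_\ell$ and $e'_\ell$, and of $y_{p,\ell}$ if $\ell\in S_m$. In either scenario these stages take

$$T=|\nu|+2\sum_\ell N_\ell+|m|+1$$

periods in total. Let $\chi$ equal $1$ if the probe is in use at the end of stage $L$, and $0$ otherwise.

Within a scenario, the order of play in these stages is the same for $i=-1,0,1$. The payoff from them is one and the same affine function of $\eta_{(m,i)}$, so it cancels from the combination in (4.12).

After stage $L$, all arms are in state $\dagger$ if $i=\pm1$. If $i=0$, the probe is in state $w$ and is played once, at switching cost $1-\chi$. Each scenario therefore contributes

$$\varepsilon^T\,[R(w)-R(\dagger)-1+\chi].$$

It follows that the left side of (4.12) equals $\mathbb E[\varepsilon^T(\chi_{\rm use}-\chi_{\rm idle})]$, where the subscript names the scenario.

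We now follow the status of the probe from the start of each stage to its end.

*Stage $0$.* If $\nu=0$, the probe ends the stage in use in both scenarios. Suppose $\nu\ne0$. A probe in use has index above $1$, so it is played before the $u_j$ and ends the stage idle. An idle probe has index below $0.1$, so it is played after them and ends the stage in use. Thus the status is reversed.

*Stage $\ell\ge1$ with $\ell\notin S_m$.* If $N_\ell=0$, the stage is empty and the status is unchanged. If $N_\ell\ge1$, the probe ends the stage idle.

*Stage $\ell\in S_m$.* The indices are ordered as follows:

$$\lambda(y_{p,\ell},1)>\lambda(e_\ell,0)>\lambda(e'_\ell,1)>\lambda(y_{p,\ell},0)>\lambda(e'_\ell,0).$$

A probe in use is played first, so it ends the stage in use exactly when $N_\ell=0$. If the probe is idle, all the arms in state $e_\ell$ are played first, and the last of them is kept for its period in state $e'_\ell$. The probe comes next, followed by any arms left in state $e'_\ell$. An idle probe therefore ends the stage in use exactly when $N_\ell\le1$. Thus the status is reversed if $N_\ell=1$, and otherwise the final status does not depend on the initial one.

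If the status agrees in the two scenarios at the end of some stage, it agrees at the end of every later stage. Hence $\chi_{\rm use}\neq\chi_{\rm idle}$ exactly when $\nu\ne0$, $N_\ell=1$ for all $\ell\in S_m$, and $N_\ell=0$ for all other $\ell$. On this event there are $|m|+1$ reversals, so $\chi_{\rm use}-\chi_{\rm idle}=(-1)^{|m|+1}$, and $T=|\nu|+3|m|+1$.

The event requires, for each $j$, an ordered choice of $m_j$ of the $\nu_j$ arms in state $u_j$, with the others moving to $\dagger$. Its probability is $(\nu)_m(d+1)^{-|\nu|}$. This gives (4.12). ◇

Multiplying (4.12) by $\omega_{(m,0)}$ and summing over $m$ gives

$$\sum_p\omega_pJ_p(\nu)=\frac{\varepsilon^{|\nu|+1}}{(d+1)^{|\nu|}}\,f(\nu)\qquad(\nu\ne0).\tag{4.13}$$

The sum is zero when $\nu=0$.

Now consider the critical position $(N_a\cdot a+N_b\cdot b+C_\nu;\ a)$, where $N_b\ge1$. Let $\Delta$ be the payoff (4.9) from switching to an arm in state $b$, minus the payoff from staying.

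**Claim 5** *(a) If $N_a\ge1$, then $\Delta\ge0$.*

*(b) If $N_a=0$ and $N_b\ge2$, then $\Delta>0$.*

*(c) If $N_a=0$ and $N_b=1$, then $\Delta=0$ for $\nu=0$, and otherwise*

$$\Delta=\frac{\gamma\,\varepsilon^{|\nu|+3}}{(d+1)^{|\nu|}}\,f(\nu).$$

**Proof:** Under either choice, the first $N_a+N_b+1$ periods are spent playing each arm in state $a$ or $b$ once. Staying gives one play of $a$, then $N_b$ plays of $b$, then $N_a$ plays of $a$. Switching gives $N_b$ plays of $b$ and then $N_a+1$ plays of $a$. A switching cost is paid in every one of these periods, except the first under staying. Over these periods, switching gains

$$-1+(1-\varepsilon^{N_b})\,(R(b)-R(a))=\sum_{t=1}^{N_b-1}\varepsilon^t.\tag{4.14}$$

If $N_a\ge1$, both sequences end with a play of $a$, and the resulting positions have the same distribution. Then $\Delta$ equals (4.14), which proves (a).

If $N_a=0$, the resulting positions can be coupled so that they differ only in which arm is in use. Their values then differ by at most the switching cost $1$. For $N_b\ge2$, this gives $\Delta\ge\varepsilon-\varepsilon^{N_b+1}>0$, which proves (b).

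In case (c), the gain (4.14) is zero. Let $a'$ and $b'$ be the independent $P$-successors of $a$ and $b$. Then

$$\begin{aligned}\Delta&=\varepsilon^2\,\mathbb E\big[V(C_\nu+b';a')-V(C_\nu+a';b')\big]\\&=\varepsilon^2\,\mathbb E\big[J(a'\mid C_\nu+b')-J(b'\mid C_\nu+a')\big].\end{aligned}$$

Given $b'=\dagger$, (4.10) and (4.11) show that the last bracket has expectation $\frac12+\sum_p\pi_pJ_p(\nu)$.

Given $b'=h$, we have $J(h\mid C_\nu+a')=1$, and $J(a'\mid C_\nu+h)=0$ unless $a'=g$. If $g$ is in use, it is played before $h$. If it is idle, it is played after $h$. Writing $g'$ for its successor, we obtain

$$\begin{aligned}J(g\mid C_\nu+h)&=\big[10+9.5\,\varepsilon+\varepsilon^2\,\mathbb EV(C_\nu+g';\dagger)\big]-\big[9.5+9\,\varepsilon+\varepsilon^2\,\mathbb EV(C_\nu;g')\big]\\&=\frac{1+\varepsilon}2-\varepsilon^2\sum_p\pi'_pJ_p(\nu).\end{aligned}$$

Combining the two cases,

$$\frac{\Delta}{\varepsilon^2}=\left[\frac{1-\theta}2+\theta\left(\frac{1+\varepsilon}4-1\right)\right]+\sum_p\left[(1-\theta)\pi_p-\frac{\theta\varepsilon^2}2\,\pi'_p\right]J_p(\nu).$$

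By (4.4), the first bracket is zero and the second is $\gamma\omega_p$. Now (c) follows from (4.13). ◇

**Proof of Theorem 2:** Start with $n$ arms in state $o$. Until a starred state appears, both the index strategy and, by Claim 2, every optimal strategy play a fresh arm in each of the first $n$ periods. They therefore reach, with positive probability, every position that has an arm in use and $n$ states drawn from $\{a,b,u_1,\dots,u_k\}$. The index strategy meets a critical position at no other time.

At non-critical plain positions, $\lambda$ selects an optimal arm. After a starred state appears, it is optimal by Claim 3. At critical positions it switches to $b$. Hence $\lambda$ is optimal for $n$ copies if and only if $\Delta\ge0$ at all the $n$-armed positions in Claim 5. In case (c) we have $|\nu|=n-2$. It follows that (ii) holds for $n\le2$, and is equivalent to (iii) for $n\ge3$.

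Clearly (ii) implies (i). Finally, suppose that $n\ge3$, that $f(\nu)<0$ for some $\nu$ with $|\nu|=n-2$, and that an index $\lambda'$ is optimal for $n$ copies. Its strategies reach both

$$(b+C_\nu;\ a)\qquad\text{and}\qquad((n-1)\cdot b;\ a)$$

with positive probability. At the first position, staying is the only optimal choice, by Claims 2 and 5(c). This requires $\lambda'(a,1)>\lambda'(b,0)$. At the second, staying is not optimal, by Claim 5(b). This requires $\lambda'(a,1)<\lambda'(b,0)$. The contradiction shows that (i) implies (iii).

The assertions about the number of states and about computability are immediate from Section 4.1. ◇

### 4.4 Consequences

We use the theorem of Davis, Putnam, Robinson and Matiyasevich in the following form (see Matiyasevich, 1993). There is a polynomial $U(t,\nu_1,\dots,\nu_{k-1})$ with integer coefficients such that no algorithm decides, given $t\in\mathbb N$, whether $U(t,\cdot)$ has a zero in $\mathbb N^{k-1}$.

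**Corollary 1** *There is an integer $K_0$ with the following property. Fix any rational $\rho\in(0,1)$ and any rational constant switching cost $c>0$. For learning arms $F$ with rational data, at most $K_0$ states, and a given initial state $o$, each of these questions is undecidable:*

1. *Is there one index that is optimal for $n$ copies of $(F,o)$ for all $n$?*
2. *Is there, for each $n$, an index that is optimal for $n$ copies?*
3. *Is there an optimal index for $n$ copies for infinitely many $n$?*

**Proof:** Apply Theorem 2 to $f(\nu)=U(t,\nu_1,\dots,\nu_{k-1})^2-1$, with $\nu_k$ as a slack variable. The numbers $k$ and $d$ can be taken independent of $t$, and they determine $K_0$.

If $U(t,\cdot)$ has no zero, then $f\ge0$ on $\mathbb N^k$, and $\lambda$ is optimal for every $n$. If it has a zero, the slack variable makes (iii) fail for all sufficiently large $n$. All three questions have the answer yes in the first case and no in the second. ◇

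Since each fixed $n$ can be checked, it also follows that no computable function of the arm's data bounds the first $n$ for which an optimal index fails to exist.

**Corollary 2** *For every $\rho\in(0,1)$ and every constant switching cost $c>0$, there are a finite-state learning arm $F$ and a state $o$ such that $n\ge2$ copies of $(F,o)$ admit an optimal index if and only if $n$ is prime.*

**Proof:** Take

$$f(\nu)=\big[(\nu_1+2)(\nu_2+2)-(\nu_1+\nu_2+\nu_3+2)\big]^2-1.$$

When $|\nu|=n-2$, this is negative exactly when $n=(\nu_1+2)(\nu_2+2)$, in which case $n$ is composite. Conversely, if $n=n_1n_2$ with $n_1,n_2\ge2$, then $\nu=(n_1-2,\ n_2-2,\ (n_1-1)(n_2-1)+1)$ is such a vector. Theorem 2 gives the result for $n\ge3$, and supplies an optimal index for $n=2$. ◇

Theorems 1 and 2 do not conflict. The identity (3.4) replaces a spare arm in state $u_j$ by an arm further along its path. From the initial state $o$, no such arm is present when the critical decision is made, so the index is not required to pass the resulting tests.

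Both theorems concern exact optimality, as does the theorem of Banks and Sundaram. The loss in Claim 5(c) is exponentially small in $n$, and we make no claim that approximate optimality is undecidable.
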